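# Exact large deviation asymptotics for self-normalized sums with an arbitrary jump distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact asymptotics of the probability that a self-normalized sum of i.i.d. random variables, or the Euclidean length of such a sum of random vectors, exceeds a fixed positive level lying strictly between its almost sure limit and 1. Apart from the requirement that this probability be positive, nothing is assumed about the distribution. The factor in front of the exponential term is of one of two kinds. Either it is $n^{-1/2}$ times an explicit bounded sequence, which can oscillate only in lattice situations, or it is asymptotic to $Cn^\gamma(\ln n)^l$ with a rational $\gamma\ge-1/4$. In the univariate case the possible orders are exactly $n^{-1/(2k)}$, $k=1,2,\ldots$ Logarithmic factors do occur in dimension two.

*AMS Mathematics Subject Classification:* 60F10, 60G50.

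*Key words and phrases:* self-normalized sums, exact large deviation asymptotics, degenerate dominating points, lattice distributions, Laplace integrals.

## 1 Introduction

Consider independent identically distributed (i.i.d.) random vectors $X,X_1,X_2,\ldots$ in $\mathbb R^d$. Fix $p>1$, put $q:=p/(p-1)$, write $|\cdot|$ for the Euclidean norm, and set
$$
S_n:=\sum_{j=1}^nX_j,\qquad T_n:=\sum_{j=1}^n|X_j|^p,\qquad W_n:=\frac{S_n}{n^{1-1/p}T_n^{1/p}},
$$
with $W_n:=0$ when $T_n=0$. We study the large deviation (LD) events
$$A_n:=\{N(W_n)\ge z\}$$
in two problems at once. In the *one-sided problem*, $d=1$ and $N(x):=\max(x,0)$. In the *radial problem*, $d\ge1$ and $N(x):=|x|$.

Let $z^*:=N(\mathbf EX)(\mathbf E|X|^p)^{-1/p}$ if $\mathbf E|X|^p<\infty$, and $z^*:=0$ otherwise. Our only assumption is
$$
\mathbf P(N(X)>0)>0,\qquad z^*<z<1. \tag{1}
$$

For ordinary sums, exponential LD asymptotics require Cramér's condition. Shao [15] discovered that self-normalized sums need no moment conditions. He proved the following theorem when $\mathbf EX\ge0$ or $\mathbf E|X|^p=\infty$, and K. Borovkov [6] removed that proviso. Logarithmic asymptotics for vectors were studied in [10].

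**Theorem 1** ([15], [6]). *In the one-sided problem, under* (1),
$$
\lim_{n\to\infty}\frac1n\ln\big(\mathbf P(A_n)+\mathbf P(X=0)^n\big)=J_z:=\sup_{c\ge0}\inf_{t\ge0}\ln\mathbf E\,e^{t(cX-zp^{-1}(|X|^p+(p-1)c^q))}. \tag{2}
$$

**Remark 1.** In [15] and [6] one has $W_n=\infty$ when $T_n=0$. To pass to that convention, add $\mathbf P(X=0)^n$ to our formulas. As to the levels excluded by (1), Hölder's inequality shows that $A_n$ is empty for $z>1$ and forces $X_1=\cdots=X_n$ for $z=1$. Levels $z\le z^*$ do not exceed the almost sure limit of $N(W_n)$. We do not treat the events $\{W_n\ge z\}$ with $z\le0$; for $z=0$ this is the ordinary event $\{S_n\ge0\}$.

Exact asymptotics have been available only under additional conditions. Theorem 4 in [6] gives $\mathbf P(A_n)\sim Cn^{-1/2}e^{nJ_z}$ when the rate function of $(X,|X|^p)$ has a single dominating point, at which its level line has first order contact with the boundary of the relevant planar set. It is deduced from [5]. Two-point laws are treated separately in [6], and the multivariate problem is only outlined there.

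For $p=2$ and $d=1$, saddlepoint approximations were given by Daniels and Young [9] under exponential moment conditions. Jing, Shao and Zhou [13] dropped the moment conditions for laws satisfying a smoothness assumption. Zhou and Jing [17] treated strongly non-lattice laws, and lattice laws are considered in Zhou's thesis [16]. For ordinary random walks, Barbe and Broniatowski [3] treated general sets under regularity conditions on the jumps, and Bolthausen [4] studied degenerate maxima for exponential functionals.

Here we obtain the exact asymptotics under (1) alone. They are governed by the maxima of a function $g$, which in the one-sided problem is a reparametrization of the function maximized in (2). Let $J:=\max g$. If all global maxima are non-degenerate, then $\mathbf P(A_n)$ is asymptotic to $n^{-1/2}e^{nJ}$ times an explicit sequence bounded away from $0$ and $\infty$ (Theorem 2). In every other case, lattice or not,
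$$
\mathbf P(A_n)\sim Cn^\gamma(\ln n)^le^{nJ},\qquad \gamma\in\mathbb Q\cap\Big[-\frac14,\frac{d-1}2\Big),\quad l\in\{0,\ldots,d-1\} \tag{3}
$$
(Theorem 3). For $d=1$ the possible orders of the prefactor are exactly $n^{-1/(2k)}$, $k\ge1$. Our results concern the leading term for a fixed $z$; we do not claim uniformity in $z$.

We use Shao's representation of $A_n$ through half-spaces and the auxiliary random walk of [6]. We also use two classical tools: mixtures of tilted measures (see [8]) and the proof of local limit theorems by band-limited test functions (see [7, Chapter 10]). Two further observations remove the regularity conditions. First, the optimal tilt is always finite. Second, a degenerate maximum spreads the relevant tilts so widely that lattice effects disappear.

Section 2 localizes the problem, and Section 3 derives the asymptotics. Section 4 shows that oscillations, all the exponents $-1/(2k)$ and logarithmic factors really occur. Section 5 deals with other norms in $T_n$.

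## 2 Reduction to a neighborhood of the dominating points

Assume (1). Let $\Theta:=(0,\infty)$ in the one-sided problem and $\Theta:=\mathbb R^d\setminus\{0\}$ in the radial one. Primes denote derivatives in $\theta\in\Theta$. The letters $c,C$ denote positive constants that may change from line to line.

Put $\zeta:=(X,|X|^p)$, $\bar Z_n:=(S_n,T_n)/n$ and
$$
B:=\{(s,t)\in\mathbb R^d\times(0,\infty):N(s)\ge zt^{1/p}\},\qquad \ell_\theta(s,t):=p\,\theta\cdot s-|\theta|^pt-(p-1)z^q .
$$
For $t>0$,
$$
\sup_{\theta\in\Theta}\ell_\theta(s,t)=(p-1)\big[(N(s)t^{-1/p})^q-z^q\big]. \tag{4}
$$
If $N(s)>0$, the supremum is attained at the single point $\theta=(|s|/t)^{1/(p-1)}s/|s|$. Hence
$$A_n=\{\bar Z_n\in B\}=\bigcup_{\theta\in\Theta}\{\ell_\theta(\bar Z_n)\ge0\}.$$
The linear system $\ell_\theta(x)=0$, $\ell_\theta'(x)=0$ has the unique solution
$$
x=\alpha(\theta):=z^q\big(\theta|\theta|^{-2},\,|\theta|^{-p}\big). \tag{5}
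$$
This point satisfies $N(s)=zt^{1/p}$, and the maximizer in (4) for it is $\theta$. Now define
$$
\xi_\theta:=\ell_\theta(\zeta),\qquad K(\theta,\tau):=\ln\mathbf Ee^{\tau\xi_\theta},\qquad g(\theta):=\inf_{\tau\ge0}K(\theta,\tau),\qquad J:=\sup_\Theta g, \tag{6}
$$
and let $\Theta_0:=\{\theta:g(\theta)=J\}$. The substitution $c=z\theta^{1-p}$ in (2) shows that $J_z=\max\{J,\ln\mathbf P(X=0)\}$, where the second term comes from $c=0$.

We will use the bound
$$
\xi_\theta\le f(|\theta||X|),\qquad f(r):=pr-r^p-(p-1)z^q. \tag{7}
$$
Choose positive $c_1,C_1,r_1,r_2$ such that $f\le C_1$ on $[0,\infty)$ and $f\le-c_1$ outside $[r_1,r_2]$. If $|\theta|\notin[1/R,R]$, then $|\theta||X|\in[r_1,r_2]$ implies that $X$ belongs to
$$E_R:=\{x:0<|x|\le r_2/R\ \text{ or }\ |x|\ge r_1R\}.$$
Note that $\mathbf P(X\in E_R)\to0$ as $R\to\infty$.

**Lemma 1.** *One has $-\infty<J<0$, and $\Theta_0$ is a non-empty compact subset of $\Theta$. Moreover, $\mathbf P(\xi_\theta>0)>0$ for every $\theta\in\Theta_0$.*

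*Proof.* If $\mathbf E|X|^p=\infty$, then $\mathbf E\xi_\theta=-\infty$. Otherwise $\mathbf E\xi_\theta<0$ by (4) and (1). Since $\xi_\theta$ is bounded above, $g(\theta)<0$ for all $\theta$.

Take $x$ in the support of $X$ with $N(x)>0$. By (4), $\ell_\theta(x,|x|^p)>0$ for some $\theta$, and then $g(\theta)\ge\ln\mathbf P(\xi_\theta\ge0)>-\infty$. For $|\theta|\notin[1/R,R]$ and any $\tau>0$,
$$e^{g(\theta)}\le e^{-c_1\tau}+e^{C_1\tau}\mathbf P(X\in E_R).$$
Thus $g(\theta)\to-\infty$ as $|\theta|\to0$ or $|\theta|\to\infty$. As an infimum of continuous functions, $g$ is upper semicontinuous. This proves the first assertion.

Suppose that $\theta\in\Theta_0$ and $\xi_\theta\le0$ a.s. Then $\mathbf P(\xi_\theta=0)=e^J\in(0,1)$. On the event $\{\xi_\theta=0\}$ the vector $X$ is bounded. Also $\xi_\theta'\ne0$ there, by (5), because $z<1$ implies $\zeta\ne\alpha(\theta)$. Hence there is a unit vector $e$ such that
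$$\mathbf E(e\cdot\xi'_\theta\mid\xi_\theta=0)\ge0,\qquad \mathbf P(\xi_\theta=0,\ e\cdot\xi_\theta'>0)>0.$$
Let $F_0,F_1,F_2$ be the conditional laws of $X$ given, respectively,
$$\{\xi_\theta=0\},\qquad\{\xi_\theta=0,\ e\cdot\xi_\theta'>0\},\qquad\{\xi_\theta<0,\ |X|\le R\},$$
where $R$ is so large that the last event has positive probability.

For small $\delta>0$ put $F:=(1-\delta)F_0+\delta F_1$. The relative entropy of $F$ with respect to $F_0$ is at most the $\chi^2$-divergence, which is $O(\delta^2)$. Since $\mathbf E_F(e\cdot\xi_\theta')\ge c\delta$, Taylor's formula gives
$$\mathbf E_F\,\xi_{\theta+a\delta e}\ge(ca-Ca^2)\delta^2 .$$
Fix $a>0$ for which the bracket is positive. Put $\varepsilon:=b\delta^2$ and $\tilde F:=(1-\varepsilon)F+\varepsilon F_2$. If the constant $b>0$ is small enough, then $\mathbf E_{\tilde F}\,\xi_{\theta+a\delta e}\ge0$ for all small $\delta$.

The laws $F$ and $F_2$ are carried by disjoint sets. So the relative entropy of $\tilde F$ with respect to the law of $X$ is
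$$\mathrm{Ent}(\tilde F)=-J+\varepsilon\ln\varepsilon+O(\delta^2),$$
which is less than $-J$ for small $\delta$. By Jensen's inequality, for every $\tau\ge0$,
$$K(\theta+a\delta e,\tau)\ge\tau\,\mathbf E_{\tilde F}\,\xi_{\theta+a\delta e}-\mathrm{Ent}(\tilde F)\ge-\mathrm{Ent}(\tilde F).$$
Thus $g(\theta+a\delta e)>J$, a contradiction. $\square$

The function $A(\lambda):=\ln\mathbf Ee^{\lambda\cdot\zeta}$ is finite and analytic on $\mathbb R^d\times(-\infty,0)$. So $K$ is analytic on $\Theta\times(0,\infty)$. On the open set $\{\theta:\mathbf P(\xi_\theta>0)>0\}$, the infimum in (6) is attained at a unique point $\tau(\theta)\in(0,\infty)$. By the implicit function theorem, $\tau(\cdot)$ and $g$ are analytic there. By Lemma 1 and its proof, for a small $\delta_1>0$ the set
$$D:=\{\theta\in\Theta:g(\theta)\ge J-\delta_1\}$$
is a compact neighborhood of $\Theta_0$ contained in that open set.

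For $\theta\in D$ put $\eta_\theta(x):=\tau(\theta)\ell_\theta(x)$; we omit the argument when it is $\zeta$. This affine function has gradient $\lambda(\theta):=\tau(\theta)(p\theta,-|\theta|^p)$. Let $\mathbf P_\theta$ be the measure under which the jumps are i.i.d. with density $e^{\eta_\theta-g(\theta)}$ relative to their original law. Set $m(\theta):=\mathbf E_\theta\zeta$ and
$$
\sigma^2(\theta):=\mathrm{Var}_\theta\,\eta_\theta>0,\qquad H(\theta):=\frac{pz^q\tau(\theta)}{|\theta|^2}\Big(\mathrm{Id}+(p-2)\frac{\theta\otimes\theta}{|\theta|^2}\Big). \tag{8}
$$
The matrix $H(\theta)$ is positive definite and equals $-\tau(\theta)\ell_\theta''(x)$ at $x=\alpha(\theta)$.

We have $\mathbf Ee^{\eta_\theta}=e^{g(\theta)}$ and $\mathbf E\eta_\theta e^{\eta_\theta}=0$. Differentiating these identities gives
$$g'=\mathbf E_\theta\eta_\theta'=-\mathbf E_\theta\eta_\theta\eta_\theta',\qquad g''=\mathbf E_\theta\eta_\theta''+\mathrm{Cov}_\theta(\eta_\theta').$$
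For $\theta\in\Theta_0$, both $\eta_\theta$ and $\eta'_\theta$ therefore vanish at $m(\theta)$. In view of (5),
$$
m(\theta)=\alpha(\theta),\qquad \mathrm{Cov}_\theta(\eta_\theta,\eta_\theta')=0,\qquad \mathrm{Cov}_\theta(\eta_\theta')=H(\theta)+g''(\theta),\qquad\theta\in\Theta_0. \tag{9}
$$

Let $\Lambda(x):=\sup_\lambda(\lambda\cdot x-A(\lambda))$ be the rate function of $\zeta$, and put $M:=\alpha(\Theta_0)$.

**Lemma 2.** *The minimum of $\Lambda$ over $B$ equals $-J$ and is attained exactly on $M$. For every neighborhood $U$ of $M$ there is a $\delta>0$ such that $\mathbf P(\bar Z_n\in B\setminus U)=O(e^{n(J-\delta)})$.*

*Proof.* For $x\in B$ choose $\theta$ with $\ell_\theta(x)\ge0$. Then
$$\Lambda(x)\ge\sup_{\tau\ge0}\big(\tau\ell_\theta(x)-K(\theta,\tau)\big)\ge-g(\theta)\ge-J.$$
If $\Lambda(x)=-J$, then $\theta\in\Theta_0$ and $\lambda(\theta)$ attains the supremum defining $\Lambda(x)$. Hence $x=\nabla A(\lambda(\theta))=\alpha(\theta)$. Conversely, (9) gives $\Lambda=-J$ on $M$.

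Suppose that $\ell_\theta(\bar Z_n)\ge0$ for some $\theta$ with $|\theta|\notin[1/R,R]$. By (7), at least $\rho n$ of the $X_j$ lie in $E_R$, where $\rho:=c_1/(c_1+C_1)$. This has probability at most $2^n\mathbf P(X\in E_R)^{\rho n}$, which is below $e^{n(J-1)}$ for a large fixed $R$.

If instead $|\theta|\in[1/R,R]$, then $f(|\theta|(T_n/n)^{1/p})\ge0$ by Hölder's inequality. So $\bar Z_n$ lies in the compact set
$$B_R:=\{(s,t)\in B:\ |s|\le t^{1/p},\ r_1/R\le t^{1/p}\le r_2R\}.$$
We may assume that $U$ is open. The infimum of the lower semicontinuous function $\Lambda$ over $B_R\setminus U$ exceeds $-J$. It remains to apply the bound $\limsup n^{-1}\ln\mathbf P(\bar Z_n\in E)\le-\inf_E\Lambda$, which holds for every compact $E$ and every jump law [11, Theorem 6.1.3]. $\square$

## 3 Exact asymptotics

We first express the probability through a mixture of the measures $\mathbf P_\theta$. Put
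$$V(x):=\max_{\theta\in D}\eta_\theta(x).$$
For $x=\alpha(\theta_0)\in M$ this maximum is zero and is attained only at $\theta_0$, where the Hessian is $-H(\theta_0)$. By the implicit function theorem and compactness, $M$ has a compact neighborhood $U$ with the following properties.

- On an open set containing $U$, the maximizer $\hat\theta(x)$ is unique, interior to $D$, non-degenerate and smooth in $x$. In particular, $\nabla V(x)=\lambda(\hat\theta(x))$ there.
- For $x\in U$, the maximizer in (4) exists and belongs to $D$. Hence $B\cap U=\{x\in U:V(x)\ge0\}$.

Let $w(x):=\det(-\eta''_{\hat\theta(x)}(x))^{1/2}$. Laplace's method gives, uniformly in $x\in U$,
$$\int_De^{n\eta_\theta(x)}d\theta=(1+o(1))(2\pi/n)^{d/2}e^{nV(x)}/w(x).$$
By Fubini's theorem, uniformly in Borel sets $E\subset B\cap U$,
$$
\mathbf P(\bar Z_n\in E)=(1+o(1))\Big(\frac n{2\pi}\Big)^{d/2}\int_De^{ng(\theta)}\,\mathbf E_\theta\big[w(\bar Z_n)e^{-nV(\bar Z_n)};\ \bar Z_n\in E\big]\,d\theta. \tag{10}
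$$

When working under $\mathbf P_\theta$, we write
$$\Xi_n:=n\eta_\theta(\bar Z_n),\qquad Y_n:=\sqrt n\,(\bar Z_n-m(\theta)).$$
Let $L$ be the linear span of the differences of points in the support of $\zeta$. Put $d_0:=\dim L$, and let $v^L$ be the orthogonal projection of $v$ onto $L$. Since $\sigma(\theta)>0$, we have $\lambda(\theta)^L\neq0$ on $D$.

For tilting parameters in a compact subset of $\mathbb R^d\times(-\infty,0)$, the tilted laws of $\zeta$ have bounded third moments and uniformly non-degenerate covariances on $L$. So there is a $\delta_0>0$ such that, under all these laws,
$$
|\mathbf Ee^{iv\cdot\zeta}|\le e^{-c|v^L|^2},\qquad |v|\le\delta_0. \tag{11}
$$

**Lemma 3.** *For all large $n$, uniformly in $\theta\in D$ and $R\in\mathbb R$,*
$$\mathbf E_\theta\big[e^{-nV(\bar Z_n)};\ \bar Z_n\in B\cap U,\ |Y_n|\ge R\big]\le Cn^{-1/2}e^{-R/2}.$$

*Proof.* The vector $n\bar Z_n$ lies in $nm(\theta)+L$. Esseen's inequality [12] bounds the probability of any unit cube in this space by a constant times the integral of the modulus of the characteristic function over $\{v\in L:|v|\le\delta_0\}$. By (11), this is at most $Cn^{-d_0/2}$ under each of the tilted laws above.

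Let $\Delta$ be such a cube, with center $x$, and let $u$ be a unit vector along $x-nm(\theta)$. Tilt $\mathbf P_\theta$ further by $u/\sqrt n$. Since $\mathbf E_\theta e^{u\cdot Y_n}\le C$, we obtain
$$\mathbf P_\theta(n\bar Z_n\in\Delta)\le Cn^{-d_0/2}e^{-|x-nm(\theta)|/\sqrt n}.$$

Cover $U$ by finitely many balls $O$, in each of which $|\nabla V|\le C$ and $e\cdot\nabla V\ge c$ for some unit vector $e\in L$. For one such ball, tile $nm(\theta)+L$ by unit cubes arranged in columns parallel to $e$. By the mean value theorem, the set $\{x\in nO:j\le nV(x/n)<j+1\}$ meets a bounded number of cubes in each column, uniformly in $j$.

Let $\rho$ be the distance from a column to $nm(\theta)$. A cube of this column that is compatible with $|Y_n|\ge R$ has probability at most $Cn^{-d_0/2}e^{-R/2}e^{-\rho/(2\sqrt n)}$. The sum of $e^{-\rho/(2\sqrt n)}$ over all columns is $O(n^{(d_0-1)/2})$. Therefore
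$$\mathbf P_\theta\big(\bar Z_n\in U,\ j\le nV(\bar Z_n)<j+1,\ |Y_n|\ge R\big)\le Cn^{-1/2}e^{-R/2}.$$
Multiply by $e^{-j}$ and sum over $j\ge0$. $\square$

Next we need a limit theorem that is local in $\Xi_n$ and integral in $Y_n$. We call $\eta_\theta$ *lattice* if it is concentrated on a set $b+h\mathbb Z$, and we then take the span $h>0$ maximal.

For $\theta_0\in\Theta_0$, let $Y$ be a centered normal vector with the covariance matrix that
$$\zeta-\sigma^{-2}(\theta_0)\,\eta_{\theta_0}\mathrm{Cov}_{\theta_0}(\zeta,\eta_{\theta_0})$$
has under $\mathbf P_{\theta_0}$. Put $\varphi(r):=\int e^{-|r-v|}v^{-2}\sin^2v\,dv$. This function is continuous and satisfies $\varphi(r)\asymp(1+r^2)^{-1}$. Its Fourier transform is continuous and has compact support.

**Lemma 4.** *Let $n\to\infty$ along a sequence of integers, and let $\theta_n\to\theta_0\in\Theta_0$. Assume one of the following:*

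(a) *$\theta_n=\theta_0$ and $\eta_{\theta_0}$ is non-lattice;*

(b) *$\theta_n=\theta_0$, $\eta_{\theta_0}$ is lattice, and the residues $x_n\in[0,h)$ of $nb$ modulo $h$ converge to some $x$;*

(c) *$\sqrt n\,|\theta_n-\theta_0|\to\infty$ and $\sqrt n\,g'(\theta_n)$ is bounded.*

*Then, in the sense of weak convergence of finite measures,*
$$\sigma(\theta_0)\sqrt{2\pi n}\;\varphi(r)\,\mathbf P_{\theta_n}(\Xi_n\in dr,\ Y_n\in dy)\ \Longrightarrow\ \varphi(r)\,\nu(dr)\,\mathbf P(Y\in dy).$$
*Here $\nu$ is Lebesgue measure in cases* (a) *and* (c). *In case* (b) *it gives mass $h$ to each point of $x+h\mathbb Z$.*

*Proof.* It suffices to prove pointwise convergence of the Fourier transforms. Fix $v\in\mathbb R$ and $u\in\mathbb R^{d+1}$. Write $\varphi(r)e^{ivr}=\int\hat\varphi(\omega)e^{i\omega r}d\omega$, with $\hat\varphi$ continuous and compactly supported. The transform of the left-hand side at $(v,u)$ is
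$$
\sigma(\theta_0)\sqrt{2\pi n}\int\hat\varphi(\omega)\chi_n(\omega)^n\,d\omega,\qquad \chi_n(\omega):=\mathbf E_{\theta_n}e^{i\omega\eta_{\theta_n}+iu\cdot(\zeta-m(\theta_n))/\sqrt n}.
$$
We examine a small neighborhood of each point $\omega_0$ in the support of $\hat\varphi$.

Near $\omega_0=0$, (11) gives $|\chi_n(\omega)|^n\le Ce^{-cn\omega^2}$. Substitute $\omega=s/\sqrt n$. By the central limit theorem and dominated convergence, the contribution of this neighborhood tends to
$$\sigma(\theta_0)\sqrt{2\pi}\,\hat\varphi(0)\int e^{-\mathrm{Var}_{\theta_0}(s\eta_{\theta_0}+u\cdot\zeta)/2}\,ds=2\pi\hat\varphi(0)\,\mathbf Ee^{iu\cdot Y}.$$

If $|\mathbf E_{\theta_0}e^{i\omega_0\eta_{\theta_0}}|<1$, then by continuity a neighborhood of $\omega_0$ contributes an exponentially small amount. This settles (a).

In case (b) the remaining points are $\omega_j=2\pi j/h$, and $\chi_n(\omega+\omega_j)=e^{i\omega_jb}\chi_n(\omega)$. The limit is therefore
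$$2\pi\sum_j\hat\varphi(\omega_j)e^{i\omega_jx}\,\mathbf Ee^{iu\cdot Y},$$
which is the required transform by Poisson's summation formula.

In case (c), let $\omega_0\ne0$ be such that $e^{i\omega_0\eta_{\theta_0}}$ is a.s. constant. Passing to a subsequence, assume that $(\theta_n-\theta_0)/|\theta_n-\theta_0|\to e$. Since $g'(\theta_n)=o(|\theta_n-\theta_0|)$, we have $g''(\theta_0)e=0$. By (9), the variable $e\cdot\eta'_{\theta_0}$ then has variance $e\cdot H(\theta_0)e>0$ and is uncorrelated with $\eta_{\theta_0}$. Hence $\lambda(\theta_0)^L$ and $(\partial_e\lambda(\theta_0))^L$ are linearly independent.

Consequently, for $\omega$ near $\omega_0$ and large $n$, the vector
$$v_n:=\omega\lambda(\theta_n)-\omega_0\lambda(\theta_0)=(\omega-\omega_0)\lambda(\theta_0)+\omega|\theta_n-\theta_0|\big(\partial_e\lambda(\theta_0)+o(1)\big)$$
satisfies $|v_n^L|\ge c(|\omega-\omega_0|+|\theta_n-\theta_0|)$. As $e^{i\omega_0\lambda(\theta_0)\cdot\zeta}$ is a.s. constant, (11) yields
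$$|\chi_n(\omega)|^n=\big|\mathbf E_{\theta_n}e^{i(v_n+u/\sqrt n)\cdot\zeta}\big|^n\le Ce^{-cn(\omega-\omega_0)^2-cn|\theta_n-\theta_0|^2}.$$
So this neighborhood contributes $O(e^{-cn|\theta_n-\theta_0|^2})=o(1)$. $\square$

Finally, we relate $V$ to $\Xi_n$ and $Y_n$. Let $\theta_n\to\theta_0\in\Theta_0$ and $\sqrt n\,g'(\theta_n)\to a\in\mathbb R^d$. Denote by $G$ the linear part of the affine map $x\mapsto\eta'_{\theta_0}(x)$. Since $\eta_\theta'(m(\theta))=g'(\theta)$, uniformly on $\{|Y_n|\le R\}$ we have
$$\sqrt n\,\eta'_{\theta_n}(\bar Z_n)=a+GY_n+o(1),\qquad \bar Z_n\to\alpha(\theta_0),\qquad\hat\theta(\bar Z_n)\to\theta_0.$$
Between $\theta_n$ and $\hat\theta(\bar Z_n)$, the Hessian of $\theta\mapsto\eta_\theta(\bar Z_n)$ is $-H(\theta_0)+o(1)$. Taylor's formula thus gives, uniformly on the same event,
$$
nV(\bar Z_n)=\Xi_n+Q_a(Y_n)+o(1),\qquad Q_a(y):=\tfrac12(a+Gy)\cdot H(\theta_0)^{-1}(a+Gy). \tag{12}
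$$

**Case 1.** Suppose that $g''(\theta)$ is non-singular for every $\theta\in\Theta_0$. Then $\Theta_0$ is finite.

For $\theta\in\Theta_0$, let $\kappa_1,\ldots,\kappa_d$ be the eigenvalues of $\mathrm{Id}+H(\theta)^{-1}g''(\theta)$. By (9), they lie in $[0,1)$, and $Q_0(Y)$ is distributed as
$$Q:=\tfrac12\sum_{j=1}^d\kappa_j\mathcal N_j^2,$$
where the $\mathcal N_j$ are independent standard normal variables. Define
$$
c_n(\theta):=\begin{cases}\prod_{j=1}^d(1-\kappa_j)^{-1/2}&\text{if $\eta_\theta$ is non-lattice},\\[4pt] h\sum_{r\in nb+h\mathbb Z}e^{-r}\,\mathbf P(Q\ge-r)&\text{if $\eta_\theta$ is lattice}.\end{cases} \tag{13}
$$
Since $\mathbf P(Q\ge r)=O(e^{-(1+\delta)r})$ for some $\delta>0$, these numbers are bounded away from $0$ and $\infty$.

Put $\rho(\theta):=\sqrt n\,\mathrm{dist}(\theta,\Theta_0)$. On $D$ we have $n(J-g)\ge c\rho^2$ and $\sqrt n\,\mathrm{dist}(m(\theta),M)\le C\rho$. By (10) and Lemma 3,
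$$
\begin{aligned}
\mathbf P\big(\bar Z_n\in B\cap U,\ \mathrm{dist}(\bar Z_n,M)>R/\sqrt n\big)&\le Cn^{(d-1)/2}e^{nJ}\int_De^{-c\rho^2-(R-C\rho)/2}\,d\theta\\&\le Cn^{-1/2}e^{nJ-R/2}.
\end{aligned}\tag{14}
$$
For $\theta\in\Theta_0$ and large $n$, a direct change of measure gives
$$
\mathbf P\big(A_n,\ |\bar Z_n-\alpha(\theta)|\le R/\sqrt n\big)=e^{nJ}\,\mathbf E_\theta\big[e^{-\Xi_n};\ V(\bar Z_n)\ge0,\ |Y_n|\le R\big]. \tag{15}
$$
It suffices to argue along subsequences on which (a) or (b) of Lemma 4 holds for each $\theta\in\Theta_0$. By (12), $\Xi_n$ is bounded below on the event in (15). Also $e^{-r}/\varphi(r)$ is bounded on every right half-line.

Assume first that $\eta_\theta$ is non-lattice or that some $\kappa_j>0$. Then the set $\{r+Q_0(y)=0\}$ is null for the limiting measure in Lemma 4. So the expectation in (15), multiplied by $\sigma(\theta)\sqrt{2\pi n}$, tends to
$$\int e^{-r}\,\mathbf P\big(Q_0(Y)\ge-r,\ |Y|\le R\big)\,\nu(dr).$$
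As $R\to\infty$, this tends to $\lim c_n(\theta)$. In the non-lattice case we use $\int e^{-r}\mathbf P(Q\ge-r)\,dr=\mathbf Ee^Q$. In the lattice case we use the continuity of the law of $Q$ and dominated convergence.

There remains the lattice case with all $\kappa_j=0$. Then $\eta_\theta'=0$ a.s., by (9). Hence, on $\{|Y_n|\le R\}$ and for large $n$, we have $\hat\theta(\bar Z_n)=\theta$ and $nV(\bar Z_n)=\Xi_n$ exactly. Also $\{\Xi_n\ge0\}=\{\Xi_n>x-h/2\}$ for large $n$. Lemma 4 now gives the limit
$$\mathbf P(|Y|\le R)\,h\sum_{j\ge0}e^{-x-jh},$$
which again tends to $\lim c_n(\theta)$ as $R\to\infty$.

Combining these limits with (14) and Lemma 2, we have proved the following.

**Theorem 2.** *Assume* (1), *and let $g''$ be non-singular at every point of $\Theta_0$. Then $\Theta_0$ is finite and, with $c_n(\theta)$ given by* (13),
$$\mathbf P(A_n)\sim\frac{e^{nJ}}{\sqrt{2\pi n}}\sum_{\theta\in\Theta_0}\frac{c_n(\theta)}{\sigma(\theta)},\qquad n\to\infty.$$

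**Remark 2.** For $d=1$ and a single non-lattice maximum, this is an asymptotic relation of the type given in [6, Theorem 4]. When $Q=0$, (13) gives the lattice factor of Bahadur and Ranga Rao [2]. As a check on the constants, take the one-sided problem with $p=2$ and standard normal $X$. Then $J=\frac12\ln(1-z^2)$ and $\sigma^2(1-\kappa_1)=z^2(1-z^2)$, in agreement with the beta distribution of $W_n^2$.

**Case 2.** Suppose that $g''(\theta_*)$ is singular for some $\theta_*\in\Theta_0$. Put
$$\Phi(\theta):=\frac{\sqrt{\det H(\theta)}}{\sigma(\theta)}=\frac{\sqrt{p-1}\,(pz^q\tau(\theta))^{d/2}}{|\theta|^d\,\sigma(\theta)},\qquad I(t):=\int_De^{t(g(\theta)-J)}\Phi(\theta)\,d\theta.$$
By analyticity, the interior of $\Theta_0$ is both open and closed in $\Theta$. Since $\Theta_0$ is compact and the components of $\Theta$ are unbounded, this interior is empty.

We use the following consequence of resolution of singularities ([1, Chapter 7]; [14, Theorem 2.10]). Let a function $F\ge0$ be analytic near a compact set defined by analytic inequalities. Let its zero set be non-empty, nowhere dense and contained in the interior of that set. Then the integral of $e^{-tF}$ over the set, against a positive analytic density, is asymptotic to $Ct^{-\beta}(\ln t)^l$ as $t\to\infty$. Here $C>0$, the number $\beta>0$ is rational, and $l\in\{0,\ldots,d-1\}$. In particular,
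$$
I(t)\sim Ct^{-\beta}(\ln t)^l. \tag{16}
$$

Take coordinates $(s_1,\tilde s)$ centered at $\theta_*$, with the $s_1$-axis in the kernel of $g''(\theta_*)$. The Taylor series of $J-g\ge0$ cannot contain $s_1^3$. Therefore $J-g\le C(s_1^4+|\tilde s|^2)$ near $\theta_*$, and
$$
I(t)\ge ct^{-(d-1)/2-1/4},\qquad\text{so that}\qquad 0<\beta\le\frac{d-1}2+\frac14. \tag{17}
$$

Let $\pi_n$ be the probability measure on $D$ with density proportional to $e^{ng}\Phi$, and put
$$\Psi_n(\theta):=\frac{\sqrt{2\pi n}}{\Phi(\theta)}\,\mathbf E_\theta\big[w(\bar Z_n)e^{-nV(\bar Z_n)};\ \bar Z_n\in B\cap U\big].$$
By (10),
$$\mathbf P(\bar Z_n\in B\cap U)\sim(2\pi)^{-(d+1)/2}n^{(d-1)/2}e^{nJ}I(n)\int\Psi_n\,d\pi_n.$$
The functions $\Psi_n$ are uniformly bounded by Lemma 3. We will show that $\Psi_n\to1$ in $\pi_n$-probability.

First, $\Psi_n(\theta_n)\to1$ for every sequence as in Lemma 4(c). Indeed, we may assume that $\sqrt n\,g'(\theta_n)\to a$. By (12) and Lemma 4, the part of $\Psi_n(\theta_n)$ coming from $\{|Y_n|\le R\}$ tends to
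$$\mathbf E\Big[\int_{-Q_a(Y)}^\infty e^{-r-Q_a(Y)}\,dr;\ |Y|\le R\Big]=\mathbf P(|Y|\le R).$$
The remaining part is $O(e^{-R/2})$ by Lemma 3.

Now fix $\varepsilon,R>0$ and consider
$$\Delta_n:=\{\theta\in D:\ n(J-g(\theta))\le R,\ |\Psi_n(\theta)-1|>\varepsilon\}.$$
These sets eventually lie in any neighborhood of $\Theta_0$. Near $\Theta_0$ one has $|g'|^2\le C(J-g)$, because $J-g$ is non-negative and has bounded second derivatives. So $\sqrt n\,g'$ is bounded on $\Delta_n$.

It follows that each $\theta_0\in\Theta_0$ has a neighborhood in which, for all large $n$, every point of $\Delta_n$ is within $C(\theta_0)/\sqrt n$ of $\theta_0$. Otherwise there would be $n_j\uparrow\infty$ and $\theta_{n_j}\in\Delta_{n_j}$ with
$$j/\sqrt{n_j}<|\theta_{n_j}-\theta_0|<1/j,$$
contrary to the preceding paragraph. Finitely many such neighborhoods cover $\Theta_0$. Hence $\Delta_n$ has volume $O(n^{-d/2})$, and (17) gives $\pi_n(\Delta_n)=O(n^{-1/4})$.

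Finally, by (16),
$$\pi_n\big(n(J-g)>R\big)\le e^{-R/2}I(n/2)/I(n)\le Ce^{-R/2}.$$
Thus $\int\Psi_n\,d\pi_n\to1$.

If $d=1$, the zeros of the analytic function $J-g$ are isolated and have finite even orders. The integral $I(n)$ is then evaluated by means of $\int e^{-as^{2k}}ds=2\Gamma(1+\frac1{2k})a^{-1/(2k)}$. Together with Lemma 2, this proves the following result.

**Theorem 3.** *Assume* (1), *and let $g''$ be singular at some point of $\Theta_0$. Then*
$$\mathbf P(A_n)\sim\frac{n^{(d-1)/2}}{(2\pi)^{(d+1)/2}}\int_De^{ng(\theta)}\Phi(\theta)\,d\theta,\qquad n\to\infty,$$
*and* (3) *holds with some $C>0$.*

*If $d=1$, then $\Theta_0$ is finite. Let $2k\ge4$ be the largest order of a zero of $J-g$, and let $\Theta_k$ be the set of zeros of that order. Then*
$$\mathbf P(A_n)\sim\frac{\Gamma(1+\frac1{2k})}{\pi}\,\frac{e^{nJ}}{n^{1/(2k)}}\sum_{\theta\in\Theta_k}\Phi(\theta)\Big(\frac{(2k)!}{|g^{(2k)}(\theta)|}\Big)^{1/(2k)}.$$

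Theorems 2 and 3 together cover every distribution and level satisfying (1). In both cases,
$$
\mathbf P(A_n)\asymp n^{(d-1)/2}\int_De^{ng(\theta)}\,d\theta. \tag{18}
$$

## 4 On the prefactors that occur

We first show that the lattice term in (13) cannot be replaced by a constant, even when the law of $\zeta$ is not concentrated on a line.

**Example.** Take the one-sided problem with $p=2$ and $z\in(0,1/2)$, where $z^2$ is irrational. Let $F$ give masses $z^2$, $1-4z^2$ and $3z^2$ to the points $-1$, $0$ and $1$. Then $\mathbf E_F\zeta=\alpha(1/2)$. Define
$$\mathbf P(X=x):=c_0\,F\{x\}\,e^{-z^2\ell_{1/2}(x,x^2)}.$$
The normalizing constant satisfies $c_0<1$ by Jensen's inequality.

If $\Lambda_F$ is the rate function of $\zeta$ under $F$, then $\Lambda=\Lambda_F+z^2\ell_{1/2}-\ln c_0$. Hoeffding's lemma gives $\Lambda_F(s,t)\ge(s-2z^2)^2/2$. On $B$ we have $z^2\ell_{1/2}(s,t)\ge-(s-2z^2)^2/4$. Therefore
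$$\Lambda(s,t)\ge-\ln c_0+(s-2z^2)^2/4\quad\text{on }B,$$
with equality at $\alpha(1/2)$. Hence $\mathbf E\zeta\notin B$, so (1) holds. By Lemma 2, $\Theta_0=\{1/2\}$ and $J=\ln c_0$.

At $\theta=1/2$ we have $\tau=z^2$ and $H=8z^4$. The variable $\eta_\theta'=z^2(2X-X^2)+\tau'\xi_\theta$ is non-constant and uncorrelated with $\xi_\theta$. So its variance is positive and at most $z^4\mathrm{Var}_F(2X-X^2)\le4z^4$. By (9), $0<\kappa_1\le1/2$, and Theorem 2 applies.

The variable $\eta_{1/2}=z^2(X-X^2/4-z^2)$ is lattice, with $h=z^2/4$ and $b=-z^4$. By (13), $c_n(1/2)$ is the value at $nb$ of a continuous $h$-periodic function. Its Fourier coefficient at the frequency $\omega=2\pi/h$ is
$$\int e^{-(1+i\omega)r}\,\mathbf P(Q\ge-r)\,dr=\frac1{(1+i\omega)\sqrt{1-\kappa_1(1+i\omega)}}\ne0.$$
Since $b/h$ is irrational, the limit points of $\sqrt n\,e^{-nJ}\mathbf P(A_n)$ fill a non-degenerate interval.

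Here the dominating point is unique, the contact is of the first order, and $\mathbf P(X=0)<e^J$. So a non-lattice condition must be counted among the hypotheses of [6, Theorem 4].

The next result shows that one can prescribe the type of degeneracy.

**Theorem 4.** *Let $\Pi$ be a polynomial on $\mathbb R^d$ with $\Pi(0)=0$. Suppose that $\Pi(s)\ge c|s|^r$ for $|s|\le2$, with some $c>0$ and an integer $r\ge2$. In either problem, for every $z<1$ close enough to $1$, there is an $X$ with a compactly supported $C^\infty$ density such that* (1) *holds and*
$$\mathbf P(A_n)\asymp n^{(d-1)/2}e^{nJ}\int_{|s|\le1}e^{-n\Pi(s)}\,ds.$$
*In the one-sided problem the density can be taken symmetric.*

*Proof.* Fix $x_0\in\Theta$ with $|x_0|=3$. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|s|\le1$ and $0$ for $|s|\ge2$. Let $\mathcal B$ be the closed unit ball, in some norm, of the space of polynomials of degree at most $r$ vanishing at $0$. For $a\in\mathcal B$ put
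$$f_a(x):=|x|^{-d}\chi(x-x_0)\,e^{-(\Pi+a)(x-x_0)}.$$
In the one-sided problem replace $f_a(x)$ by $f_a(|x|)$. Let $X$ have density $c_af_a$, where $c_a$ is the normalizing constant. By compactness, $z^*$ is bounded away from $1$ uniformly in $a\in\mathcal B$.

Write $\theta=\theta(y):=y/|y|^2$ and $\varepsilon^2:=(p-1)(1-z^q)$. Then $\xi_\theta=\varepsilon^2-\psi(X,y)$, where
$$\psi(x,y):=\frac{|x|^p}{|y|^p}-p\,\frac{x\cdot y}{|y|^2}+p-1.$$
The function $\psi$ is non-negative and vanishes only for $x=y$. Its Hessian in $x$ there is positive definite, with determinant $(p-1)p^d|y|^{-2d}$.

Let $\mathcal K:=\{y\in\Theta:1/2\le|y|\le6\}$. Since $1\le|X|\le5$, we have $\psi(X,y)\ge c$ for $y\notin\mathcal K$. For such $y$ and small $\varepsilon$, this gives $g(\theta(y))=-\infty$. For $y\in\mathcal K$ we have $\psi(X,y)\ge c|X-y|^2$ and
$$\mathbf Ee^{t\xi_\theta/\varepsilon^2}=c_a\varepsilon^dM_\varepsilon(a,y,t),\qquad M_\varepsilon:=\int e^{t-t\varepsilon^{-2}\psi(y+\varepsilon v,y)}f_a(y+\varepsilon v)\,dv.$$

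All $y$-derivatives of $\psi(y+u,y)$ are $O(|u|^2)$ on the range of integration. So, for $t\in[d/4,d]$, each derivative of the integrand in $(y,t)$ is bounded by a polynomial in $|v|$ times $e^{-c|v|^2}$. Consequently, as $\varepsilon\to0$,
$$
M_\varepsilon(a,y,t)\to Ce^tt^{-d/2}\chi(y-x_0)\,e^{-(\Pi+a)(y-x_0)}. \tag{19}
$$
The convergence holds with all derivatives in $(y,t)$, uniformly in $a\in\mathcal B$, $y\in\mathcal K$ and $t\in[d/4,d]$.

The function $M_\varepsilon$ is convex in $t$, and $e^tt^{-d/2}$ has a non-degenerate minimum at $t=d/2$. By the implicit function theorem,
$$G_{\varepsilon,a}(s):=g(\theta(x_0))-g(\theta(x_0+s))\to\Pi(s)+a(s)$$
in $C^{r+1}(\{|s|\le1\})$, uniformly in $a$. Moreover, $G_{\varepsilon,a}$ depends continuously on $a$ in this space.

Let $\mathcal T_\varepsilon(a)$ be the Taylor polynomial of degree $r$ of $G_{\varepsilon,a}-\Pi$ at zero. The continuous map $a\mapsto a-\mathcal T_\varepsilon(a)$ sends $\mathcal B$ into a ball of radius $o(1)$ about zero. By Brouwer's theorem it has a fixed point $a_\varepsilon=o(1)$, and then $\mathcal T_\varepsilon(a_\varepsilon)=0$. With $a=a_\varepsilon$ we get $|G_{\varepsilon,a}(s)-\Pi(s)|\le o(1)|s|^{r+1}$. Thus, for small $\varepsilon$,
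$$\Pi/2\le G_{\varepsilon,a}\le2\Pi\quad\text{on the unit ball}.$$

For $y\in\mathcal K$ with $|y-x_0|>1$, relation (19) at $t=d/2$ gives $g(\theta(y))\le g(\theta(x_0))-c$. Hence $\Theta_0=\{\theta(x_0)\}$. The assertion now follows from (18). Indeed, by the result quoted before (16), replacing $\Pi$ by $2\Pi$ or $\Pi/2$ does not change the order of $\int_{|s|\le1}e^{-n\Pi}ds$. $\square$

For $d=1$, the choice $\Pi(s)=s^{2k}$ gives a prefactor of order $n^{-1/(2k)}$. So every order allowed by Theorems 2 and 3 occurs, for every $p>1$.

For $d=2$, take $\Pi(s)=s_1^6+s_1^2s_2^2+s_2^6$. Then
$$\int_{|s|\le1}e^{-n\Pi}\,ds\asymp\int_0^1e^{-ns_1^6}\min\{n^{-1/6},\,n^{-1/2}/s_1\}\,ds_1\asymp n^{-1/2}\ln n.$$
By Theorem 3, for this distribution $\mathbf P(A_n)\sim C(\ln n)\,e^{nJ}$.

**Remark 3.** Theorem 4.1 in [13], which gives a prefactor of order $n^{-1/2}$, is stated without a non-degeneracy assumption. It covers centered laws for which some power of the characteristic function of $(X,X^2)$ is integrable. Our symmetric densities have this property, since by van der Corput's lemma that function is $O(|v|^{-1/2})$. The case $p=2$, $\Pi(s)=s^4$ of Theorem 4 therefore shows that the non-degeneracy condition (C2) of [13] cannot be dropped.

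## 5 On more general normalizations

The multivariate normalizer suggested in [6, Section 4] uses the $\ell_p$-norm of the jumps. Our proof covers any norm, at the price of excluding at most countably many levels.

**Theorem 5.** *Consider the radial problem, and let $\|\cdot\|$ be any norm on $\mathbb R^d$. Replace $|X|^p$ and $|X_j|^p$ by $\|X\|^p$ and $\|X_j\|^p$ in the definitions of $T_n$, $z^*$ and $\zeta$. Instead of* (1), *assume that*
$$z>z^*,\qquad\mathbf P(|X|>z\|X\|)>0,$$
*and that $X$ has no atom $x\neq0$ with $|x|=z\|x\|$. Then Theorems 2 and 3 remain valid.*

*Proof.* Choose $C_0$ such that $|x|\le C_0\|x\|$ for all $x$. Then $A$ is still finite on $\mathbb R^d\times(-\infty,0)$. The bound (7) becomes $\xi_\theta\le f(|\theta|\|X\|)$ with
$$f(r):=C_0pr-r^p-(p-1)z^q,$$
and the constants $c_1,C_1,r_1,r_2$ exist as before. Define $E_R$ using $\|\cdot\|$, and replace the condition $|s|\le t^{1/p}$ in $B_R$ by $|s|\le C_0t^{1/p}$.

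The form of $\zeta$ was used in only two other places, both in Lemma 1. We needed $\mathbf P(\xi_\theta>0)>0$ for some $\theta$, which now follows from (4) and $\mathbf P(|X|>z\|X\|)>0$. We also needed $\mathbf P(\zeta=\alpha(\theta))=0$, which follows from the assumption on atoms. The rest of Sections 2 and 3 applies unchanged. $\square$
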